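# A short proof of the residual independence criterion for consistent estimation of causal effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entner, Hoyer and Spirtes (2012, Theorem 1) relate the consistency of an adjusted least squares estimator, in a linear acyclic model with hidden variables, to the independence of two regression residuals. We prove all three parts of their theorem from one linear identity, without their lemma on active paths and without joining any paths. Part (b) assumes linear faithfulness. We use this assumption exactly as the original proof does, with the disturbances counted among the nodes of the graph. A four-variable example shows that part (b) is false if faithfulness is assumed only among the model variables.

## 1 Definitions and background

This section fixes the terminology, states the two standard theorems we use, and describes earlier work.

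Consider a path in a directed acyclic graph (DAG). An interior node of the path is a *collider* if both adjacent edges of the path point into it. The path is *active* given a set $S$ if every collider is in $S$ or has a descendant in $S$, and no other interior node is in $S$. Otherwise it is *blocked*. Two nodes outside $S$ are *d-separated* by $S$ if all paths between them are blocked. A *back-door path* from $x$ to $y$ is one that begins with an edge into $x$. A set is *admissible* if it blocks all such paths and contains no descendant of $x$ (Pearl, 2009, Ch. 3).

A linear acyclic model over a variable set $\mathcal V$ has the form

$$\mathbf v := \mathbf B\mathbf v+\mathbf e, \tag{1}$$

where the non-zero entries of $\mathbf B$ give the edges of a DAG $G$. The disturbances $e_v$ are mutually independent and centered, with finite positive variances. The *augmented graph* $G^+$ adds to $G$ a node $e_v$ and an edge $e_v\to v$ for each $v\in\mathcal V$.

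Every random variable $p$ below is a linear combination of the disturbances, in which a disturbance $e$ has coefficient $\operatorname{cov}(e,p)/\operatorname{var}(e)$. We say that $e$ *occurs* in $p$ if this coefficient is non-zero.

The *residual of $p$ on $S$* is $p$ minus its orthogonal projection onto the linear span of $S$. The *partial covariance* $\operatorname{cov}(p,q\mid S)$ is the covariance of the residuals of $p$ and $q$ on $S$. It also equals the covariance of $p$ itself with the residual of $q$. If $t$ is the residual of $e$ on $S$, the usual recursion for partial covariances reads

$$\operatorname{cov}(e,p\mid S)\,\operatorname{cov}(e,q\mid S)=\operatorname{var}(t)\,\big[\operatorname{cov}(p,q\mid S)-\operatorname{cov}(p,q\mid S\cup\{e\})\big]. \tag{2}$$

Indeed, both sides vanish if $t=0$. Otherwise, adding $e$ to $S$ subtracts from each residual its projection onto $t$, which gives (2).

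The following two theorems are also used in the original proof.

**d-Separation Theorem** (Verma and Pearl, 1988; Lauritzen et al., 1990). *In a model of the form (1), if $S$ d-separates $p$ and $q$ in the augmented graph, then $\operatorname{cov}(p,q\mid S)=0$.*

This is the linear form of the fact that d-separation implies conditional independence, which allows nodes to be functions of their parents. To obtain it, replace the disturbances by Gaussian ones with the same variances. The partial covariances are unchanged and become conditional covariances.

**Darmois–Skitovitch Theorem** (Darmois, 1953; Skitovitch, 1953). *If two linear combinations of finitely many independent random variables are independent, then every variable with a non-zero coefficient in both is Gaussian.*

Theorem 1 below is due to Entner et al. (2012), and theirs is the only proof of the whole theorem that we know. For parts (b) and (c), they first characterize the disturbances occurring in a residual by three types of active paths (Lemma 1 of their supplement). They then join such paths, in three cases for (b) and six for (c), using a lemma of Spirtes et al. (2000) when the paths intersect. The independence behind part (c) is also obtained, for general valid adjustment sets, in the proof of Proposition 3.1 of Henckel et al. (2022), as noted by Su and Henckel (2022). Silva and Shimizu (2015, Theorem 2) give a related equivalence for almost all coefficients when every disturbance is non-Gaussian.

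Our argument for (a) is essentially the original one. For (b) and (c) we combine three known ideas. Replacing $y$ by $y-\alpha x$ to remove the effect of $x$ is a standard device (Pearl, 2009, Ch. 5; Chen et al., 2016). In (b) we show that a disturbance is a conditional instrument in the sense of Brito and Pearl (2002). In (c) we use Equation (2) as in the proof of weak transitivity for Gaussian distributions (see Pearl, 1988, Ch. 3, for this property). The simplification comes from applying the last two ideas to the disturbances.

## 2 Short proof of Theorem 1

Let $\mathcal V=\{x,y\}\cup\mathcal W\cup\mathcal U$ follow Equation (1). The variables in $\mathcal U$ are hidden, the observed covariates $\mathcal W$ come before the treatment $x$ in the causal order, and the outcome $y$ comes after it. Let $\alpha$ be the total effect of $x$ on $y$, that is, the sum over directed paths from $x$ to $y$ of the products of their edge coefficients. For a fixed set $\mathcal Z\subseteq\mathcal W$, consider the least squares regressions

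$$x=\mathbf b^T\mathbf z+r_x,\qquad y=ax+\mathbf c^T\mathbf z+r_y. \tag{3}$$

The sample coefficients converge to their population values, and from now on all quantities in (3) denote these limits. Thus the estimator of the causal effect is consistent exactly when $a=\alpha$, and asymptotic independence of the residuals means independence of $r_x$ and $r_y$.

Linear faithfulness says that partial correlations vanish only where the graph has a d-separation (Spirtes et al., 2000). We need only the following instances of it.

> **(F)** For each disturbance $e$, if $\operatorname{cov}(e,y\mid\mathcal Z\cup\{x\})=0$, then $\mathcal Z\cup\{x\}$ d-separates $e$ and $y$ in $G^+$.

These are the instances that the original proof of part (b) invokes. Section 3 gives the details.

**Theorem 1** (Entner et al., 2012). *In the setting above:*

*(a) If $e_x$ is non-Gaussian and $r_x$ and $r_y$ are independent, then $a=\alpha$.*

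*(b) If linear faithfulness holds in the sense of (F), $r_x$ is non-Gaussian, and $r_x$ and $r_y$ are independent, then $a=\alpha$.*

*(c) If $r_x$ and $r_y$ are dependent, then $\mathcal Z$ is not admissible.*

All three proofs use one construction. Delete the edges leaving $x$, keeping the disturbances and all other coefficients, and let $H$ be the augmented graph of the resulting model. The variables $x$ and $\mathcal Z$ are unchanged, since they are not descendants of $x$. The outcome loses the contribution $\alpha x$ of the directed paths through $x$, so the node $y$ of $H$ carries the variable $y^*=y-\alpha x$.

Let $s$ be the residual of $y^*$ on $\mathcal Z$. Taking residuals on $\mathcal Z$ in $r_y=y^*+(\alpha-a)x-\mathbf c^T\mathbf z$ gives

$$r_y=s+(\alpha-a)\,r_x. \tag{4}$$

**Proof of Theorem 1(a).** The only descendant of $e_x$ in $H$ is $x$. Hence $e_x$ has coefficient $1$ in $r_x$ and $0$ in $s$, and by (4) it has coefficient $\alpha-a$ in $r_y$. The Darmois–Skitovitch Theorem gives $\alpha-a=0$. ∎

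**Proof of Theorem 1(b).** Since $r_x$ is non-Gaussian, some non-Gaussian disturbance $e$ occurs in it. By the Darmois–Skitovitch Theorem, $e$ does not occur in $r_y$. Thus $\operatorname{cov}(e,y\mid\mathcal Z\cup\{x\})=\operatorname{cov}(e,r_y)=0$, and by (F) the set $\mathcal Z\cup\{x\}$ d-separates $e$ and $y$ in $G^+$.

It follows that $\mathcal Z$ d-separates $e$ and $y$ in $H$. Indeed, a path between them in $H$ that is active given $\mathcal Z$ must avoid $x$, since $x$ could only be a collider outside $\mathcal Z$ with no descendants. The same path would therefore be active in $G^+$ given $\mathcal Z\cup\{x\}$.

The d-Separation Theorem now gives $\operatorname{cov}(e,s)=\operatorname{cov}(e,y^*\mid\mathcal Z)=0$. So $e$ occurs in $r_x$ but in neither $r_y$ nor $s$, and (4) forces $a=\alpha$. ∎

**Proof of Theorem 1(c).** Suppose that $\mathcal Z$ is admissible. Every path from $x$ to $y$ in $H$ is a back-door path of $G$, and deleting edges elsewhere cannot unblock it. Hence $\mathcal Z$ d-separates $x$ and $y$ in $H$. So does $\mathcal Z\cup\{e\}$ for any disturbance $e$, because a node without parents is neither a collider nor a descendant of one. By the d-Separation Theorem,

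$$\operatorname{cov}(x,y^*\mid\mathcal Z)=\operatorname{cov}(x,y^*\mid\mathcal Z\cup\{e\})=0,$$

and Equation (2) yields

$$\operatorname{cov}(e,r_x)\,\operatorname{cov}(e,s)=0.$$

Thus no disturbance occurs in both $r_x$ and $s$, so these two variables are independent. Least squares makes $r_y$ uncorrelated with $r_x$, so taking the covariance of (4) with $r_x$ gives $(\alpha-a)\operatorname{var}(r_x)=0$. Hence $r_y=s$, which is independent of $r_x$. ∎

## 3 An example where faithfulness over the model variables does not suffice

This section explains the form of the hypothesis in Theorem 1(b). It is not needed for the proofs above.

Entner et al. (2012) word their hypothesis as linear faithfulness of the distribution over $\mathcal V$. In proving Lemma 1 of their supplement, they apply it to disturbances: if $e_w$ is not d-separated from $v$ given $\mathcal Z'$, they conclude that the corresponding partial correlation is non-zero. Their proof of (b) uses this with $v=y$ and $\mathcal Z'=\mathcal Z\cup\{x\}$, which is condition (F).

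Two boundary cases of (F) hold automatically. For $e_y$, we have $\operatorname{cov}(e_y,r_y)=\operatorname{var}(e_y)\neq0$. If $e_w$ lies in the span of $\mathcal Z'$, so that its partial correlation is undefined, then $w$ and all its parents belong to $\mathcal Z'$, because the variables in $\mathcal V$ are linearly independent. Every path from $e_w$ to $y$ is then blocked at $w$ or at a parent of $w$.

One could instead read the hypothesis narrowly, as a condition only on partial correlations among members of $\mathcal V$. Part (b) is false under that reading. The following example adapts the cancellation in Section 6 of their supplement, moving it to a hidden variable that has a parent.

Let $u_1,u_2$ be hidden, let $\mathcal Z=\emptyset$, and set

$$u_1=e_1,\qquad u_2=u_1+e_2,\qquad x=u_2+e_x,\qquad y=x+u_1+u_2+e_y.$$

Take $e_1,e_x,e_y$ Gaussian with variances $1,1,2$, and $e_2$ uniform on $[-\sqrt3,\sqrt3]$. The covariance matrix of $(u_1,u_2,x,y)$ and its inverse are

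$$C=\begin{pmatrix}1&1&1&3\\1&2&2&5\\1&2&3&6\\3&5&6&16\end{pmatrix},\qquad C^{-1}=\frac12\begin{pmatrix}5&-1&1&-1\\-1&5&-1&-1\\1&-1&3&-1\\-1&-1&-1&1\end{pmatrix}.$$

Neither matrix has a zero entry, so no partial correlation given zero or two variables vanishes. Given one variable $k$, the partial correlation of $i$ and $j$ is a positive multiple of $C_{ij}C_{kk}-C_{ik}C_{jk}$. These twelve numbers are:

| $k$ | pairs $(i,j)$ | values |
|---|---|---|
| $u_1$ | $(u_2,x),\ (u_2,y),\ (x,y)$ | $1,\ 2,\ 3$ |
| $u_2$ | $(u_1,x),\ (u_1,y),\ (x,y)$ | $0,\ 1,\ 2$ |
| $x$ | $(u_1,u_2),\ (u_1,y),\ (u_2,y)$ | $1,\ 3,\ 3$ |
| $y$ | $(u_1,u_2),\ (u_1,x),\ (u_2,x)$ | $1,\ -2,\ 2$ |

The only zero corresponds to the d-separation of $u_1$ and $x$ by $\{u_2\}$. The distribution over $\mathcal V$ is therefore linearly faithful to $G$.

The true effect is $\alpha=1$, whereas $a=6/3=2$. The residuals are

$$r_x=x=(e_1+e_x)+e_2,\qquad r_y=y-2x=(e_1-e_x)+e_y.$$

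The two bracketed terms are jointly Gaussian and uncorrelated, hence independent, so $r_x$ and $r_y$ are independent. Moreover, $r_x$ is non-Gaussian, since its fourth cumulant is that of $e_2$, namely $-6/5$.

All hypotheses of the narrow reading thus hold, yet the estimator is inconsistent. Condition (F) excludes this model, because $\operatorname{cov}(e_2,y\mid x)=0$ while the path $e_2\to u_2\to y$ is active given $x$.
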